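# Fast Matrix Recovery without Rank Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid solvers for Nuclear Norm penalized Least Squares (NNLS) run a convex method until it identifies the rank of the optimum, and then switch to Newton's method. We determine how expensive identification can be, and show how to avoid it. Even under strict complementarity and restricted injectivity, the worst-case identification time of ADMM is doubly exponential. We then give a hybrid algorithm that reaches accuracy $\varepsilon$ with $K+O(\log\log(1/\varepsilon))$ large SVDs, where $K$ depends on neither the complementarity gap nor the smallest nonzero singular value of the optimum. It needs a regularity condition with known parameters, which follows from restricted isometry when the signal has low rank and the penalty dominates the noise. Its core minimizes any strongly convex quadratic of condition number $\kappa$ over the $d\times d$ semidefinite cone in $\mathrm{poly}(d,\log\kappa,\log\log(1/\varepsilon))$ arithmetic operations. Finally, for rational data and an injective measurement operator, we prove that computing the exact optimal rank is polynomial-time Turing equivalent to the circuit sign problem PosSLP.

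## Introduction

A standard way to estimate a low rank matrix from measurements $b\in\mathbb R^p$ is to solve NNLS:

$$\min_{X\in\mathbb R^{m\times n}} F(X)=h(X)+\lambda\|X\|_*,\qquad h(X)=\tfrac12\|\mathcal A X-b\|^2. \tag{1}$$

First-order solvers typically pay for a large SVD at every iteration. Zhou et al. (2016) therefore stop ADMM once it has found the rank $r^*$ of an optimum $X^*$, and continue with Riemannian Newton on the matrices of that rank. They prove that some finite switching time gives quadratic convergence. They do not bound this time, and in practice they switch when the rank has stopped changing.

Later work treats other hybrids (Bareilles, Iutzeler, and Malick 2023; Lee et al. 2024) and rank identification in semidefinite programming (Kang, Jiang, and Yang 2026; Jiang 2026). Explicit identification bounds involve the complementarity gap (Sun et al. 2019). Semismooth and smoothing Newton methods can converge quadratically without strict complementarity (Qi and Sun 2006; Chan and Sun 2008), but the guaranteed neighborhood still depends on the spectrum of the solution. To our knowledge, the available worst-case bounds free of such quantities either grow at least linearly in $\log(1/\varepsilon)$, as for interior point methods, or grow exponentially in the dimension (Renegar 1992).

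This leaves two questions. How long can identification take? Can one get the $\log\log(1/\varepsilon)$ cost of Newton's method without waiting for it?

Theorem 2 answers the first. Under the assumptions of Zhou et al., the wait can be doubly exponential with $r^*=2$, and it can be exponential when $\mathcal A$ is nearly an isometry. Theorems 5 and 6 answer the second affirmatively, under Assumption B below. Theorem 7 uses both the algorithm and the hard instances to classify the complexity of computing $r^*$ for injective $\mathcal A$.

All proofs are in the Supplement.

## Preliminaries

### Singular Value Thresholding

We write $\|\cdot\|$ for the Frobenius norm and for the operator norm it induces on linear maps, and $\|\cdot\|_2$ for the spectral norm. Singular values $\sigma_i$ decrease with $i$, with $\sigma_0=\infty$ and $\sigma_i=0$ for $i>\min\{m,n\}$. The space of symmetric $d\times d$ matrices is $\mathbb S^d$, and $W_+$ is the positive part of $W\in\mathbb S^d$.

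The nonexpansive map $D_\lambda$ replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$. Put $\mathcal E=I-\mathcal A^*\mathcal A$, $C=\mathcal A^*b$ and $Z^*=X^*-\nabla h(X^*)$. Optimality in (1) means

$$X^*=D_\lambda(Z^*),\qquad Z^*=C+\mathcal E D_\lambda(Z^*). \tag{2}$$

### Model of Computation

An *arithmetic operation* is an exact addition, subtraction, multiplication, division or comparison. Let $\mathrm{LL}(x)=\lceil\log_2\log_2(4+x)\rceil$.

To *round* a matrix is to replace it by a nearby matrix given with an exact SVD, or an exact spectral decomposition in the symmetric case. With an exact SVD routine, rounding changes nothing. Lemma 8 implements it by arithmetic operations.

PosSLP asks whether an integer is positive, when it is given by a program that starts from $1$ and uses $+,-,\times$. It is not known to be in NP. We use two published facts.

**F.1** (Allender et al. 2009). A language is decidable in polynomially many arithmetic operations, with rational constants, if and only if it lies in $\mathrm P^{\mathrm{PosSLP}}$.

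**F.2** (Basu, Pollack, and Roy 1996). Consider first-order formulas over the reals with integer coefficients, bounded degree and a bounded number of quantifier blocks. If such a formula of length $N$ defines a single number $x\neq0$, then $|\log_2|x||\le 2^{\mathrm{poly}(N)}$.

### Assumptions

Zhou et al. work under three assumptions.

**A.1** $r^*\ll\min\{m,n\}$.

**A.2** $0\in\operatorname{ri}\partial F(X^*)$. Equivalently, no singular value of $Z^*$ equals $\lambda$.

**A.3** For some $\gamma>0$, $\|\mathcal A(X-X^*)\|^2\ge\gamma\|X-X^*\|^2$ whenever $\operatorname{rank}X=r^*$.

Our algorithm uses a different condition. Let $U_s,V_s$ hold $s$ leading left and right singular vectors of $Z^*$, and let $\mathbb T_s$ be the space of matrices $U_sM^T+NV_s^T$.

**B** For some $1\le s\le\min\{m,n\}$ and $\theta,\gamma\in(0,1]$,
$$\sigma_{s+1}(Z^*)\le(1-\theta)\lambda,\qquad \|\mathcal A\xi\|^2\ge\gamma\|\xi\|^2\quad\text{for all }\xi\in\mathbb T_s.$$

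If $X^*\ne0$, then A.2 and A.3 imply B with $s=r^*$. But B also allows $s>r^*$, and the first $s$ singular values of $Z^*$ may be arbitrarily close or equal to $\lambda$. Garber (2021) used gaps beyond the rank in this way for first-order methods. Every injective $\mathcal A$ satisfies B with $s=\min\{m,n\}$ and $\theta=1$.

The next lemma verifies B for matrix sensing. It follows standard arguments (Candès and Plan 2011; see also McRae 2024).

**Lemma 1** *Let $b=\mathcal AX_G+e$, where $\operatorname{rank}X_G\le r$, $r\geq1$ and $\|\mathcal A^*e\|_2\le\lambda/2$. Put $s=\min\{5184r,m,n\}$. Suppose that $\gamma\in(0,1]$ and $\gamma\|X\|^2\le\|\mathcal AX\|^2\le2\gamma\|X\|^2$ whenever $\operatorname{rank}X\le2s$. Then B holds with $\theta=1/4$.*

Suitably scaled Gaussian operators satisfy this restricted isometry hypothesis with high probability once $p$ exceeds a constant times $r(m+n)$ (Candès and Plan 2011). The singular values of $X_G$ are unrestricted.

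## ADMM for NNLS

Let $\beta>0$ and $P=(I+\nabla h/\beta)^{-1}$. Starting from zero matrices, ADMM computes

$$\begin{aligned}X^{(k+1)}&=D_{\lambda/\beta}(Y^{(k)}-\Lambda^{(k)}/\beta),\\ Y^{(k+1)}&=P(X^{(k+1)}+\Lambda^{(k)}/\beta),\\ \Lambda^{(k+1)}&=\Lambda^{(k)}-\beta(Y^{(k+1)}-X^{(k+1)}).\end{aligned}$$

Put $w^{(k)}=Y^{(k)}+\Lambda^{(k)}/\beta$, $\mathcal R=2P-I$ and $\mathcal T=\frac12\big(I+(2D_{\lambda/\beta}-I)\mathcal R\big)$. Then $w^{(1)}=0$, and for $k\ge1$,

$$\begin{gathered}Y^{(k)}=Pw^{(k)},\qquad X^{(k+1)}=D_{\lambda/\beta}(\mathcal Rw^{(k)}),\\ w^{(k+1)}=\mathcal Tw^{(k)}=w^{(k)}+X^{(k+1)}-Y^{(k)}.\end{gathered} \tag{3}$$

This is the Douglas–Rachford iteration (Lions and Mercier 1979). Both $\mathcal T$ and $I-\mathcal T$ are firmly nonexpansive. The fixed points are the matrices $w^*=X^*+\nabla h(X^*)/\beta$, the iterates converge to one of them, and

$$\textstyle\sum_{k\ge1}\|w^{(k+1)}-w^{(k)}\|^2\le\|w^*\|^2. \tag{4}$$

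**Theorem 2** *Fix $\beta>0$ and a rational $\nu\in(0,1/2]$. There is a constant $k_0$ such that, for all large $n$, there are $n\times n$ instances with $\lambda=1$, rational data of bit length $\mathrm{poly}(n)$, and a unique optimum satisfying A.2 and A.3, of each of the following kinds.*

*(a) $\|\mathcal A^*\mathcal A-I\|\le\nu$ and $r^*\in\{1,2\}$, but $\operatorname{rank}X^{(k)}=3-r^*$ for $k_0\le k\le2^{n-4}$.*

*(b) $\|\mathcal A\|\le2$, $\gamma=1/200$ and $r^*=2$, but $\operatorname{rank}X^{(k)}=4$ for $k_0\le k\le2^{2^{n-7}}$.*

*Conversely, if the data and $\beta$ are rational of total bit length $N$, and A.2 and A.3 hold, then $\operatorname{rank}X^{(k)}=r^*$ for all $k\ge2^{2^{\mathrm{poly}(N)}}$.*

In particular, seeing the same rank for a very long time does not certify that it is correct.

## Hybrid Method

A Newton step on a fixed rank manifold commits to which singular values of $Z^*$ exceed $\lambda$. We postpone this choice by keeping a small semidefinite block in the Newton model. Retaining a cone in a Newton subproblem goes back to Josephy (1979), and reduction to an eigenvalue cluster is classical (Overton 1988). The main task is to solve the resulting cone problem at $\log\log$ cost, whatever its spectrum.

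### Partial Linearization

Let $W$ be symmetric, with eigenvalues $w_i$ partitioned into groups, and work in an eigenbasis of $W$. Write $Y_{\rm bd}$ for the block diagonal part of a symmetric matrix $Y$. For a scalar function $\varphi$, let $\mathcal L_\varphi$ multiply $Y_{ij}$ by $(\varphi(w_i)-\varphi(w_j))/(w_i-w_j)$ when $i,j$ lie in different groups, and by zero otherwise.

**Lemma 3** *Suppose $\varphi$ is 1-Lipschitz, eigenvalues in different groups differ by at least $g>0$, and $\|Y-W\|\le\delta$. Then $Y$ is orthogonally similar to a matrix within $2\delta^2/g$ of $Y_{\rm bd}$, and*
$$\|\varphi(Y)-\varphi(Y_{\rm bd})-\mathcal L_\varphi Y\|\le4\delta^2/g.$$

Neither $\|W\|$ nor the spectrum inside a group enters this bound, so it can be used at every scale.

The cone problem we need is

$$\min_{B\in\mathbb S^d,\ B\succeq0}\ \tfrac12\langle B,(I-\mathcal E)B\rangle-\langle C,B\rangle,\qquad 0\preceq\mathcal E\preceq(1-1/\kappa)I. \tag{5}$$

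Here $(C,\mathcal E)$ are general data. After scaling, (5) covers every strongly convex quadratic with condition number at most $\kappa$. Its solution is $W^*_+$, where $W^*$ is the unique solution of $W=C+\mathcal EW_+$. Note that $\|C\|/2\le\|W^*\|\le\kappa\|C\|$.

**Lemma 4** *Let $0\preceq\mathcal E,\mathcal L\preceq I$ be self-adjoint operators on a Euclidean space, and let $\mathcal J$ map that space linearly to $\mathbb S^j$. Suppose*
$$\mathcal J\mathcal J^*=I,\qquad \mathcal L\mathcal J^*=0,\qquad \mathcal E^{1/2}(\mathcal L+\mathcal J^*\mathcal J)\mathcal E^{1/2}\preceq(1-1/\kappa)I.$$
*For $a\in\mathbb R$, the model equation*
$$Y=C+\mathcal E\,\Phi(Y),\qquad\Phi(Y)=\mathcal LY+\mathcal J^*(\mathcal JY-aI)_+ \tag{6}$$
*has a unique solution $\hat Y$, which is $2\kappa$-Lipschitz in $C$. Put $\mathcal G=(I-\mathcal E\mathcal L)^{-1}$ and*
$$c=\mathcal J\mathcal GC-aI,\qquad\mathcal E'=\mathcal J\mathcal G\mathcal E\mathcal J^*,\qquad Y(B)=\mathcal G(C+\mathcal E\mathcal J^*B).$$
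*Then $(c,\mathcal E')$ is an instance of (5) with the same $\kappa$, and its solution $\hat B$ gives $\hat Y=Y(\hat B)$. The map $Y(\cdot)$ is $\kappa$-Lipschitz, and $\|\mathcal J\hat Y-aI\|\ge\|c\|/2$.*

### Solving the Cone Problem

Let $a_1(W)\le\dots\le a_d(W)$ be the absolute eigenvalues of $W$, and let $a_0=0$. Given $j$ with $a_j<a_{j+1}$, form three groups: the $j$ eigenvalues of least modulus, the other positive ones, and the other negative ones. Let $\mathcal J$ extract the block of the first group, whose signs are still undecided. Let $\mathcal L$ be $\mathcal L_\varphi$ for $\varphi(t)=t_+$, plus the projection onto the positive block.

The reduced problem is homogeneous, so a coarse solution has error proportional to $\|c\|$. If $\|c\|$ is small, this is accurate enough for a quadratic step. Otherwise some undecided eigenvalue is much larger than the error and can leave the group permanently. This counting of irreversible events is inspired by the linear programming algorithms of Tardos (1986) and Vavasis and Ye (1996).

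**Algorithm 1** (solver for problem (5))

*Input:* $C\ne0$, $\mathcal E$, $\kappa$, $\varepsilon$.

Set $\eta=1/(600\kappa^2d^3)$, $j=d$, $\rho=0$, $\mathcal J=I$ and $\mathcal L=0$. Repeat:

1. Form $(c,\mathcal E')$ by Lemma 4 with $a=0$. Let $\omega$ be the sum of the absolute entries of $c$, with $\omega=0$ if $j=0$.
2. Find $B$ within $\eta\omega$ of the solution for $(c,\mathcal E')$.
3. Set $\delta=3\max\{\rho,\kappa\eta\omega\}$. Let $W$ be $Y(B)$, rounded with error at most $\max\{\delta,\varepsilon\}/3$. If $\delta\le\varepsilon$, return $W_+$.
4. If $\kappa\eta\omega>\rho$, perform a *split*: replace $j$ by an $i\in\{0,\dots,j-1\}$ maximizing $a_{i+1}(W)-a_i(W)$, and set $g=96\kappa\delta$.
5. Set $\rho=16\kappa\delta^2/g$. Form $\mathcal J,\mathcal L$ from $W$ and $j$.

The relative accuracy in step 2 does not depend on $\varepsilon$. It is reached by $O(\kappa\log(2\kappa d))$ projected gradient steps, or by the ellipsoid method.

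**Theorem 5** *Algorithm 1 returns a matrix within $\varepsilon$ of the solution of (5) after at most $d\,(1+\mathrm{LL}(\|C\|/\varepsilon))$ passes. It can be implemented with $\mathrm{poly}(d,\log\kappa)\cdot\mathrm{LL}(\|C\|/\varepsilon)^2$ arithmetic operations.*

### The Hybrid Algorithm

Return to $(C,\mathcal E)$ of (2), and scale (1) so that $\|\mathcal A\|\le1$. Given $Z$, choose $d\in\{0,\dots,s\}$ maximizing
$$\min\{\sigma_d(Z),\lambda\}-\min\{\sigma_{d+1}(Z),\lambda\}.$$
Let $U,V$ hold the $d$ leading singular vectors of $Z$, and put $\mathcal JY=\frac12(U^TYV+V^TY^TU)$. Thus $\mathcal J^*B=UBV^T$ is the polar representation used by Zhou et al., except that $B$ may now be singular.

To define $\mathcal L$, write $\widetilde Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. Group the eigenvalues of $\widetilde Z$ into $\{\sigma_i\}_{i\le d}$, $\{-\sigma_i\}_{i\le d}$ and the rest. With $\varphi(t)=\operatorname{sign}(t)(|t|-\lambda)_+$, set $\widetilde{\mathcal LY}=\mathcal L_\varphi\widetilde Y$.

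**Algorithm 2** (hybrid method for problem (1))

*Input:* $\mathcal A,b,\lambda$ and the parameters $s,\theta,\gamma$ of B.

Set $\kappa=4/\gamma$, $g=\theta\lambda/(2s+2)$ and $\delta_0=g/(32\kappa)$.

*Phase 1.* Run ADMM with $\beta=1$ until $k\ge1$ and $\|X^{(k+1)}-Y^{(k)}\|<\delta_0/(100\kappa^2)$. Let $Z_0$ be $Y^{(k)}-\Lambda^{(k)}$, rounded within $\delta_0/2$.

*Phase 2.* For $l=0,1,\dots$:

1. Form $\mathcal J,\mathcal L$ at $Z_l$, and form $(c,\mathcal E')$ by Lemma 4 with $a=\lambda$.
2. Compute $B$ by Algorithm 1 with accuracy $\delta_l^2/g$. If $d=0$ or $c=0$, take $B=0$.
3. Let $Z_{l+1}$ be $Y(B)$, rounded within $\delta_l^2/g$. Set $\delta_{l+1}=16\kappa\delta_l^2/g$.

**Theorem 6** *Suppose $\|\mathcal A\|\le1$ and B holds. Put $R=1+\|b\|/\lambda$. Then $X^*$ is the unique optimum, and Phase 1 ends after $K=O(s^2R^2\gamma^{-7}\theta^{-2})$ iterations. If $\mathcal A^*\mathcal A\succeq\gamma I$, then $K=O(\gamma^{-1}\log(2sR/(\gamma\theta)))$. In Phase 2,*
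$$\|D_\lambda(Z_l)-X^*\|\le\|Z_l-Z^*\|\le\lambda\,2^{-2^l}\qquad\text{for all }l\ge0.$$

**Remark.** An iteration of Phase 2 uses one large SVD, one linear system with $O(s^2)$ right-hand sides, and one call of Algorithm 1 of order at most $s$. On the instances of Theorem 2(a), after scaling, B holds with $s=2$ and constant $\theta,\gamma,R$. There Algorithm 2 needs $O(1)+\mathrm{LL}(1/\varepsilon)$ large SVDs, whereas identification by ADMM needs at least $2^{n-4}$.

## Computing the Exact Rank

Theorem 5 brings doubly exponential accuracy within reach of polynomially many operations. By F.2, this accuracy determines the rank.

**Theorem 7** *Consider rational instances of (1), of bit length $N$, with $\mathcal A$ injective.*

*(a) A matrix within $\varepsilon$ of $X^*$ can be computed in $\mathrm{poly}(N,\mathrm{LL}(1/\varepsilon))$ arithmetic operations, and $r^*$ in $\mathrm{poly}(N)$ arithmetic operations.*

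*(b) Computing $r^*$ is polynomial-time Turing equivalent to PosSLP. For every fixed $\nu>0$, distinguishing $r^*=1$ from $r^*=2$ is PosSLP-hard even when A.2, A.3 and $\|\mathcal A^*\mathcal A-I\|\le\nu$ hold.*

Tarasov and Vyalyi (2008) proved PosSLP-hardness of general semidefinite feasibility. Etessami, Stewart, and Yannakakis (2012) combined Newton's method with a separation bound to obtain a PosSLP equivalence for branching processes. Our upper bound follows that pattern, with Theorem 5 handling the nonsmoothness.

## Conclusion

Waiting for ADMM to identify the rank can take doubly exponential time. Under Assumption B the wait is unnecessary, since quadratic convergence can begin at a time independent of the complementarity gap and of $\sigma_{r^*}(X^*)$.

These results are theoretical, and their operation counts refer to exact arithmetic. We have verified B for injective operators and under the restricted isometry hypotheses of Lemma 1, but not for matrix completion.

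## Supplement

### Proof of Lemma 1

Write $\Delta=X^*-X_G=\Delta_1+\Delta_2$, where $\Delta_2$ is the part orthogonal to both the row and column spaces of $X_G$. Then $\operatorname{rank}\Delta_1\le2r$, and $F(X^*)\le F(X_G)$ gives
$$\|\mathcal A\Delta\|^2\le\lambda\|\Delta\|_*+2\lambda(\|\Delta_1\|_*-\|\Delta_2\|_*)\le\lambda(3\|\Delta_1\|_*-\|\Delta_2\|_*).$$
Hence $\|\Delta\|_*\le4\sqrt{2r}\|\Delta\|$ and $\|\mathcal A\Delta\|^2\le3\lambda\sqrt{2r}\|\Delta\|$.

Split the SVD of $\Delta$ into consecutive blocks of $512r$ terms. The norms of all blocks after the first sum to at most $\|\Delta\|_*/\sqrt{512r}\le\|\Delta\|/4$. Therefore
$$\|\mathcal A\Delta\|\ge\tfrac{3-\sqrt2}4\sqrt\gamma\|\Delta\|\ge\sqrt\gamma\|\Delta\|/3,$$
and so $\|\mathcal A\Delta\|^2\le162\lambda^2r/\gamma$.

The best rank $s$ approximation $M$ of $\mathcal A^*\mathcal A\Delta$ satisfies $\|M\|^2=\langle\mathcal AM,\mathcal A\Delta\rangle\le\sqrt{2\gamma}\|M\|\|\mathcal A\Delta\|$. Thus $\|M\|^2\le324\lambda^2r$. By the choice of $s$, we get $\sigma_{s+1}(\mathcal A^*\mathcal A\Delta)\le\lambda/4$, so $\sigma_{s+1}(\nabla h(X^*))\le3\lambda/4$.

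By (2), $\sigma_i(\nabla h(X^*))=\min\{\sigma_i(Z^*),\lambda\}$, which gives the first part of B. The second holds because matrices in $\mathbb T_s$ have rank at most $2s$. ∎

### Proof of Lemma 3

Let $H=Y-W=H_{\rm bd}+H_{\rm off}$. Define a skew matrix by $\Omega_{ij}=H_{ij}/(w_j-w_i)$ between groups and $\Omega_{ij}=0$ within groups. Then
$$\|\Omega\|\le\|H_{\rm off}\|/g,\qquad[\Omega,W]=H_{\rm off},\qquad[\Omega,\varphi(W)]=\mathcal L_\varphi Y.$$
Since $e^{t\Omega}$ is orthogonal, Taylor's formula gives, for any $S$ and $S'$,
$$\|e^\Omega(S+S')e^{-\Omega}-S-S'-[\Omega,S]\|\le\|\Omega\|\big(\|[\Omega,S]\|+2\|S'\|\big).$$
Taking $S=W$ and $S'=H_{\rm bd}$ yields
$$\|e^\Omega Y_{\rm bd}e^{-\Omega}-Y\|\le(\|H_{\rm off}\|^2+2\|H_{\rm off}\|\|H_{\rm bd}\|)/g\le2\delta^2/g.$$

A 1-Lipschitz scalar function is 1-Lipschitz on symmetric matrices in the Frobenius norm. So for $S=\varphi(W)$ and $S'=\varphi(Y_{\rm bd})-\varphi(W)$, we have $\|[\Omega,S]\|\le\|H_{\rm off}\|$ and $\|S'\|\le\|H_{\rm bd}\|$. Hence $\varphi(e^\Omega Y_{\rm bd}e^{-\Omega})$ is within $2\delta^2/g$ of $\varphi(Y_{\rm bd})+\mathcal L_\varphi Y$. By the first estimate it is also within $2\delta^2/g$ of $\varphi(Y)$. ∎

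### Proof of Lemma 4

Let $q=1-1/\kappa$ and $\mathcal N=\mathcal L^{1/2}+\mathcal J^*\mathcal J$. Then $\|\mathcal N\|\le1$, $\mathcal N^2=\mathcal L+\mathcal J^*\mathcal J$ and $\|\mathcal N\mathcal E\mathcal N\|\le q$. The map
$$\Psi(V)=(I-\mathcal J^*\mathcal J)V+\mathcal J^*(\mathcal JV-aI)_+$$
is nonexpansive, and $\Phi(Y)=\mathcal N\Psi(\mathcal NY)$. So (6) is equivalent to
$$V=\mathcal NC+\mathcal N\mathcal E\mathcal N\Psi(V),\qquad Y=C+\mathcal E\mathcal N\Psi(V).$$
The first equation is a fixed point equation for a $q$-contraction. This gives existence, uniqueness and the Lipschitz constant $1+\kappa\le2\kappa$.

Put $\mathcal M=\mathcal E^{1/2}\mathcal L\mathcal E^{1/2}\preceq qI$. Then $\mathcal G$ exists, and $\mathcal G\mathcal E=\mathcal E^{1/2}(I-\mathcal M)^{-1}\mathcal E^{1/2}$ has norm at most $\kappa$. Moreover,
$$\mathcal E^{1/2}\mathcal J^*\mathcal J\mathcal E^{1/2}\preceq qI-\mathcal M\preceq q(I-\mathcal M).$$
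Hence $\|\mathcal J\mathcal E^{1/2}(I-\mathcal M)^{-1/2}\|^2\le q$, which gives $0\preceq\mathcal E'\preceq qI$.

Finally, let $W=\mathcal J\hat Y-aI$. Equation (6) says $\hat Y=Y(W_+)$. Applying $\mathcal J$ gives $W=c+\mathcal E'W_+$. Thus $\hat B=W_+$ and $\|c\|\le2\|W\|$. ∎

### Rounding

**Lemma 8** *A matrix can be rounded with relative error $\varepsilon$ in $\mathrm{poly}(m,n)\cdot\mathrm{LL}(1/\varepsilon)$ arithmetic operations.*

*Proof.* Scale the largest entry to modulus one. It suffices to obtain error $\mathrm{poly}(m,n)\,\varepsilon$. Renegar (1987) approximates, to within $\varepsilon$, the zeros of a degree $n$ polynomial whose zeros have modulus at most $R$, using $\mathrm{poly}(n)\,\mathrm{LL}(R/\varepsilon)$ operations. For symmetric $W$, this supplies a real $t$ within $\varepsilon$ of an eigenvalue.

Let $v$ be a null vector of $W-tI$ if there is one, and otherwise the longest column of $(W-tI)^{-1}$. Then $\|(W-tI)v\|\le\sqrt n\,\varepsilon\|v\|$. Rescale $v$ by its largest entry, approximate $\|v\|$ by Newton's iteration, and form the corresponding Householder reflection. This reflection is exactly orthogonal and sends $v/\|v\|$ within $O(\varepsilon)$ of $\pm e_1$. Conjugate by it, delete the small off-diagonal entries of the first row and column, and recurse. The errors add.

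For an SVD of $Z$, apply this procedure to $Z^TZ$ with error $\varepsilon^4$, obtaining an orthogonal $V$. Set the columns of $ZV$ shorter than $\varepsilon$ to zero. The others have pairwise cosines at most $\varepsilon^2$ in modulus. Householder reflections formed as above therefore reduce them to diagonal form, up to error $\mathrm{poly}(m,n)\,\varepsilon$. ∎

### Proof of Theorem 5

We show that, after step 4 of every pass,

$$\|W-W^*\|\le\delta,\qquad96\kappa\delta\le g\le a_{j+1}(W^*)-a_j(W^*). \tag{7}$$

We use that each $a_i$ is 1-Lipschitz.

*The model.* We claim that in every pass the solution $\hat Y$ of (6) satisfies

$$\|\hat Y-W^*\|\le\rho,\qquad a_j(W^*)\ge\|\mathcal JW^*\|_2-\rho. \tag{8}$$

In the first pass the model is exact and (8) is immediate. In a later pass, (7) holds for the previous $W$ and $\delta$. The gap $a_{j+1}(W)-a_j(W)$ is then at least $g/2>2\delta$. So the positive and negative blocks of $W^*_{\rm bd}$ keep their signs, and $a_j(W^*_{\rm bd})=\|\mathcal JW^*\|_2$.

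Lemma 3 now gives the second inequality in (8), and also $\|W^*_+-\Phi(W^*)\|\le8\delta^2/g$. Thus $W^*$ solves (6) with $C$ perturbed by at most $8\delta^2/g$. Lemma 4 applies because $\mathcal L+\mathcal J^*\mathcal J\preceq I$, and it gives the first inequality.

It follows that $\|Y(B)-W^*\|\le\rho+\kappa\eta\omega$. The new $W$ is therefore within $\max\{\delta,\varepsilon\}$ of $W^*$, for the new $\delta$. This proves the first part of (7) and the correctness of the output.

*A pass without a split.* Here $j$ and $g$ are unchanged, and the new $\delta$ equals $3\rho$. So the quantity $48\kappa\delta/g\le1/2$ is squared, and (7) persists.

*A pass with a split.* Here $j\ge1$ and $\delta=3\kappa\eta\omega>3\rho$. Lemma 4 and $\omega\le d\|c\|$ give $\|\mathcal J\hat Y\|_2\ge\omega/(2d^2)$. By (8), the new $W$ has
$$a_j(W)\ge\omega/(2d^2)-2\rho-\delta\ge\omega/(2d^2)-2\delta.$$
The gap selected in step 4 is thus at least $\omega/(2d^3)-2\delta$. The corresponding gap of $W^*$ is at least
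$$\omega/(2d^3)-4\delta=100\kappa\delta-4\delta\ge96\kappa\delta.$$
This proves (7).

*Counting.* Each split decreases $j$, so at most $d$ passes have $\kappa\eta\omega>\rho$. The first pass is one of them. By (7), $g\le\|W^*\|\le\kappa\|C\|$. After a split followed by $l$ passes without one,
$$\delta=2^{-2^l}g/(48\kappa)\le2^{-2^l}\|C\|.$$
Hence at most $\mathrm{LL}(\|C\|/\varepsilon)$ such passes follow each split.

*Cost.* Steps 1, 4 and 5 take $\mathrm{poly}(d)$ operations, and Lemma 8 handles step 3. Step 2 is trivial if $\omega=0$. Otherwise, divide $c$ by $\omega$ and truncate the data to $O(\log(2\kappa d))$ bits by bisection. By strong convexity, this moves the solution by at most $\eta/2$. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988), applied on $\{B\succeq0:\|B\|\le2\kappa\}$, reaches objective error $\eta^2/(16\kappa)$ in $\mathrm{poly}(d,\log\kappa)$ time. This gives distance at most $\eta/2$ from the truncated problem's solution. ∎

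### Proof of Theorem 6

*The model near $Z^*$.* Let $\|Z-Z^*\|\le\delta\le\delta_0$. Then $\sigma_{s+1}(Z)\le(1-\theta/2)\lambda$, so the chosen $d$ satisfies
$$\sigma_d(Z)-\sigma_{d+1}(Z)\ge g,\qquad\sigma_{d+1}(Z)\le\lambda-g.$$

Since $\varphi$ is odd, $\mathcal L_\varphi$ commutes with conjugation by $\operatorname{diag}(I,-I)$. It therefore preserves matrices of the form $\widetilde Y$, and $\mathcal L$ is well defined. Its multipliers lie in $[0,1]$, so $0\preceq\mathcal L\preceq I$.

Let $\mathbb T=\{UM^T+NV^T\}$, with orthogonal projector $\Pi$. If $Y$ lies in the range of $\mathcal J^*$ or in $\mathbb T^\perp$, then $\widetilde Y$ is block diagonal and $\mathcal LY=0$. Hence $\mathcal L\mathcal J^*=0$ and $\mathcal L+\mathcal J^*\mathcal J\preceq\Pi$.

By the $\sin\Theta$ theorem (Wedin 1972), the angles between the leading $d$-dimensional singular subspaces of $Z$ and $Z^*$ have sines at most $\delta/(g-\delta)\le2\delta/g$. Every unit $\xi\in\mathbb T$ is therefore within $4\delta/g\le\gamma/32$ of $\mathbb T_s$. By B,
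$$\|\mathcal A\xi\|\ge\sqrt\gamma(1-\gamma/32)-\gamma/32\ge\sqrt\gamma/2.$$
Thus $\|\mathcal E^{1/2}\Pi\mathcal E^{1/2}\|=\|\Pi\mathcal E\Pi\|\le1-1/\kappa$, and Lemma 4 applies.

The diagonal blocks of $\widetilde{Z^*}$ are $\mathcal JZ^*\succeq0$, its negative, and a block of spectral norm at most $\lambda$. Also $\varphi(\widetilde Y)=\widetilde{D_\lambda(Y)}$ and $\|\widetilde Y\|=\sqrt2\|Y\|$. Lemma 3 therefore gives

$$\|D_\lambda(Z^*)-\Phi(Z^*)\|\le6\delta^2/g,\qquad\text{while}\qquad\Phi(Z)=D_\lambda(Z). \tag{9}$$

*Phase 2.* Suppose $\|Z_l-Z^*\|\le\delta_l$. By (2), (9) and Lemma 4, the model solution is within $12\kappa\delta_l^2/g$ of $Z^*$. The inexact solve and the rounding add at most $(\kappa+1)\delta_l^2/g$. So $\|Z_{l+1}-Z^*\|\le\delta_{l+1}$. The recursion gives $\delta_l=2^{-2^l}g/(16\kappa)\le\lambda2^{-2^l}$.

*Phase 1.* For $Z$ as above, put $\mathrm{res}(Z)=Z-C-\mathcal ED_\lambda(Z)$. By (9), $Z$ solves its own model with $C$ replaced by $C+\mathrm{res}(Z)$. Taking $\delta=\|Z-Z^*\|$, Lemma 4 yields $\delta\le2\kappa(\|\mathrm{res}(Z)\|+6\delta^2/g)$. Hence $\delta\le4\kappa\|\mathrm{res}(Z)\|$.

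Let $G=I-\mathcal T$ and $\|w-w^*\|\le\delta_0$. Put $Y=Pw$ and $Z=\mathcal Rw=C+\mathcal EY$. Then $\|Z-Z^*\|\le\|w-w^*\|$, $Gw=Y-D_\lambda(Z)$ and $\mathrm{res}(Z)=\mathcal EGw$. Consequently

$$\|w-w^*\|\le2\|Y-X^*\|\le2\|Gw\|+2\|Z-Z^*\|\le10\kappa\|Gw\|. \tag{10}$$

If instead $\|w-w^*\|>\delta_0$, let $u$ be the unit vector along $w-w^*$, and let $w'=w^*+\delta_0u$. Firm nonexpansiveness of $G$ and (10) give
$$\|Gw\|\ge\langle Gw,u\rangle\ge\langle Gw',u\rangle\ge\|Gw'\|^2/\delta_0\ge\delta_0/(100\kappa^2).$$
So the fixed point, and hence the optimum, is unique. When the stopping test holds, (10) applies and gives $\|w^{(k)}-w^*\|\le\delta_0/2$. Therefore $\|Z_0-Z^*\|\le\delta_0$.

Finally, $X^*\in\mathbb T_s$ and $\|\mathcal AX^*-b\|\le\|b\|$, so $\|w^*\|\le3\|b\|/\sqrt\gamma$. Now (4) gives the first bound on $K$. If $\mathcal A^*\mathcal A\succeq\gamma I$, then $\mathcal R$ contracts by $(1-\gamma)/(1+\gamma)$ and $\mathcal T$ by $1/(1+\gamma)$. This gives the second bound. ∎

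### Circuits in a Rank One Optimum

The lower bounds share one construction. It uses repeated squaring, as in Khachiyan's classical semidefinite example, and the idea of simulating arithmetic at a tiny scale (compare Miltzow and Schmiermann 2021). From now on $\lambda=1$, except in the upper bound arguments.

Take nodes $1,2,\dots$ arranged in levels, with node 1 alone on level 0. Give each node $i$ on a level $\ell\ge1$ a symmetric matrix $Q_i$ supported on level $\ell-1$, and put $Q_1=0$. Assume that the absolute entries of all the $Q_i$ sum to at most a small rational $\alpha\le1/200$. For matrices $M$ indexed by $0$ and the nodes, define
$$h_0(M)=\tfrac12\|M\|^2-2M_{00}-\alpha(M_{01}+M_{10})-\sum_i(M_{0i}+M_{i0})\langle Q_i,M\rangle.$$
Then $\|\nabla^2h_0-I\|\le2\alpha$.

Let $M^\circ$ minimize $h_0+\|\cdot\|_*$, and put $Z^\circ=M^\circ-\nabla h_0(M^\circ)$. This matrix is symmetric. From (2), $\|M^\circ\|\le\|Z^\circ\|\le3$, and so $\|Z^\circ-2e_0e_0^T\|\le8\alpha$. Thus $Z^\circ$ has one eigenvalue $\sigma=2+O(\alpha)$, and all others are $O(\alpha)$. It follows that
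$$M^\circ=a\binom1x\binom1x^T,\qquad\|M^\circ-e_0e_0^T\|\le8\alpha,$$
for some $a>0$ and some vector $x$.

Put $y_i=M^\circ_{0i}/\sigma=ax_i/\sigma$. Multiplying row $i$ of $Z^\circ\binom1x=\sigma\binom1x$ by $a/\sigma^2$ gives

$$y_i=\frac{a\alpha}{\sigma^2}\mathbf 1_{i=1}+y^TQ_iy+f_i,\qquad f_i=2\sum_ly_l(Q_ly)_i. \tag{11}$$

Let $m_\ell\le1/4$ be the largest $|y_i|$ on level $\ell$, and zero beyond the last level. For a node on level $\ell$, $|f_i|\le2m_{\ell+1}m_\ell\le m_\ell/2$. Hence, for $\ell\ge1$,

$$m_\ell\le2m_{\ell-1}^2,\qquad2m_\ell\le2^{-2^\ell},\qquad|f_i|\le32m_{\ell-1}^6. \tag{12}$$

We always begin with a *chain*. Levels $0,\dots,L$ have one node each, and each of their quadratic forms after level 0 is a positive multiple of the square of the previous variable. On the chain $|f_i|\le|y_i|/2$, so (11) shows that all its $y_i$ are positive. The last is at most $2^{-2^L}$.

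*Reading a sign as a rank.* Let $t(M)=\pm M_{0o}$ for an output node $o$, and suppose $t^\circ=t(M^\circ)\ne0$. Let $X$ have diagonal blocks $M$ and a scalar $v$. For $\chi\in\{1-\nu/2,1+\nu/2\}$, put

$$h(X)=h_0(M)+\tfrac\chi2v^2-v-\alpha v\,t(M)+\tfrac12\|\text{other entries}\|^2. \tag{13}$$

For $\alpha\le\nu/6$ we have $\|\nabla^2h-I\|\le\nu$, so A.3 holds. Deleting the other entries does not increase the nuclear norm, so they vanish at the optimum. They also vanish throughout ADMM.

At $(M^\circ,0)$, the objective has a subgradient of norm at most $\alpha|t^\circ|$. By strong convexity, $X^*$ is within $2\alpha|t^\circ|$ of this point. The $M$-block of $Z^*$ is then $2e_0e_0^T+O(\alpha)$ and contributes rank one. There are two cases.

- If $t^\circ<0$, then $(M^\circ,0)$ is optimal, and the scalar entry of $Z^*$ is $1+\alpha t^\circ\in(0,1)$. So $r^*=1$.
- If $t^\circ>0$, then $(M^\circ,0)$ is not optimal, which forces $v^*\ne0$. So $r^*=2$.

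A.2 holds in both cases.

*Rational data.* A strongly convex rational quadratic equals $\frac12\|\mathcal AX-b\|^2$ up to a constant, for rational $\mathcal A,b$ computable in polynomial time. Take an $LDL^T$ factorization of its Hessian. Write each pivot $p/q$ as $pq/q^2$, and use the binary expansion of $pq$ to express it as a short sum of rational squares. This gives $\mathcal A$. Then set $b=-\mathcal A(\mathcal A^*\mathcal A)^{-1}\nabla h(0)$.

### Proof of Theorem 2

For both lower bounds, use only the chain, with its last node as output. Then $0<\tau:=|t^\circ|\le2\cdot2^{-2^L}$. Constants in $O(\cdot)$ depend only on $\beta$ and $\nu$, and $\alpha$ is chosen small in terms of these.

**Part (a).** Use (13), so that $n=L+3$. Take $\chi=1+\nu/2$ if $\beta\le1$, and $\chi=1-\nu/2$ otherwise. On the blocks $(M,v)$, the linear part of $\mathcal R$ is $\operatorname{diag}(r_1I,r_2)+O(\alpha)$, where
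$$r_1=\frac{\beta-1}{\beta+1},\qquad r_2=\frac{\beta-\chi}{\beta+\chi},\qquad|r_1|<|r_2|<1.$$
Choose the sign of $t$ so that $t^\circ r_2<0$.

The scalar entries of $w^*$ and $\mathcal Rw^*$ are $-1/\beta+O(\tau)$ and $1/\beta+O(\tau)$. Let $e_k$ be the scalar entry of $w^{(k)}-w^*$, and let $u_k$ be the norm of its $M$-block. Then $e_1=1/\beta+O(\tau)$ and $u_1\le\Gamma e_1$, for a constant $\Gamma\ge1$ independent of $\alpha$ and $L$.

Suppose $u_k\le\Gamma e_k$ and $\tau/\alpha\le e_k\le e_1$. The scalar entry of $\mathcal Rw^{(k)}$ is
$$1/\beta+(r_2+O(\alpha))e_k.$$
It exceeds $1/\beta$ if $r_2>0$, and it lies in $(-1/\beta,1/\beta)$ if $r_2<0$. So the scalar entry of $X^{(k+1)}$ is nonzero exactly when $v^*=0$. In either case, (3) gives
$$e_{k+1}=\Big(\frac{1+|r_2|}2+O(\alpha)\Big)e_k,\qquad u_{k+1}\le\frac{1+|r_1|}2u_k+O(\alpha)e_k.$$
For small $\alpha$, we get $u_{k+1}\le\Gamma e_{k+1}$ and $e_k/2\le e_{k+1}\le qe_k$, with a constant $q<1$. For large $L$, the induction therefore runs for at least $2^{L-1}$ steps.

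The $M$-block of $\mathcal Rw^*$ has one singular value $1+1/\beta+O(\alpha)$, and the others are $O(\alpha)$. Since $u_k$ and $e_k$ decay geometrically, the $M$-block of $X^{(k)}$ has rank one after a constant number of steps. This proves (a).

**Part (b).** Let $X$ have four diagonal blocks: $M$, a $2\times2$ block with first row $z=(z_1,z_2)$, and scalars $v_1,v_2$. Thus $n=L+6$. Put
$$\begin{aligned}h(X)={}&h_0(M)+\tfrac12z_2^2-\alpha z_2t(M)+\tfrac12(z_1+v_1+v_2-2)^2\\&+\tfrac12(v_1-v_2)^2+\tfrac12\|\text{other entries}\|^2.\end{aligned}$$
This consists of two explicit squares and a strongly convex quadratic in the remaining variables. So it has rational data, and $\|\mathcal A\|\le2$. The other entries again vanish at every optimum and every iterate.

*The optimum.* Replacing $(z_1,v_1,v_2)$ by $(z_1+v_1+v_2,0,0)$ never increases $F$. It strictly decreases $F$ if $z_2\ne0$ and $(v_1,v_2)\ne0$.

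If an optimum had $z_2=0$, this replacement would give an optimum with $z=(1,0)$ and $M=M^\circ$. But there $\partial F/\partial z_2=-\alpha t^\circ\ne0$. Thus every optimum has $z_2\ne0$ and $v_1=v_2=0$.

On the subspace $v_1=v_2=0$, the function $h$ is strongly convex. So $X^*$ is unique, with $M=e_0e_0^T+O(\alpha)$ and $z=(1,0)+O(\alpha)$. As before, the $M$-block has rank one, so $r^*=2$. Finally,
$$|\partial h/\partial v_i|=|\partial h/\partial z_1|=|z_1|/\|z\|<1$$
at $X^*$, which gives A.2.

*Assumption A.3.* The kernel of $\mathcal A$ is spanned by the matrix $\xi$ with $(z_1,v_1,v_2)=(2,-1,-1)$ and all other entries zero. The remaining eigenvalues of $\mathcal A^*\mathcal A$ are at least $1/2$.

Let $X=X^*+c\xi+\zeta$ have rank two, with $\zeta\perp\xi$. Four singular values of $X^*+c\xi$ are at least $1/2$, $|c|$, $|c|$ and $2|c|-2$, respectively. Hence $\|\zeta\|\ge\sigma_3(X^*+c\xi)\ge|c|/4$, and
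$$\|X-X^*\|^2=6c^2+\|\zeta\|^2\le97\|\zeta\|^2\le194\|\mathcal A(X-X^*)\|^2.$$

*The iterates.* Let $X^\sharp$ have $M=M^\circ$, $z_2=0$ and $z_1=v_1=v_2=1/3$. It is optimal when $h$ is replaced by $h^\sharp=h+\alpha t^\circ z_2$. Therefore $w^\sharp=X^\sharp+\nabla h^\sharp(X^\sharp)/\beta$ satisfies $\|\mathcal Tw^\sharp-w^\sharp\|=O(\tau)$, and

$$\|w^{(k+1)}-w^\sharp\|\le\|w^{(k)}-w^\sharp\|+O(\tau). \tag{14}$$

Four singular values of $\mathcal Rw^\sharp$ are at least $1/\beta+1/3-O(\tau)$, and the others are $O(\alpha+\tau)$. So $X^{(k+1)}$ has rank four whenever $\|w^{(k)}-w^\sharp\|\le2\epsilon_0$, where $\epsilon_0=\min\{1,1/\beta\}/20$.

Consider the comparison problem with $\alpha=0$ and all $Q_i=0$. Its ADMM iteration moves only $M_{00},z_1,v_1,v_2$, does not depend on $L$, and preserves $z_1=v_1=v_2$. It therefore converges to the fixed point of the symmetric optimum, which is within $O(\alpha)$ of $w^\sharp$.

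Choose $k_1$ so that the comparison iterate is within $\epsilon_0/2$ of its limit. The two iteration maps differ by $O(\alpha)(1+\|w\|)$ at $w$. Hence $\|w^{(k_1)}-w^\sharp\|\le\epsilon_0$ for small $\alpha$. By (14), the rank stays four for a further $\Omega(1/\tau)$ iterations. For large $L$ this exceeds $2^{2^{L-1}}$, which proves (b).

**The upper bound.** The vector $\mathcal AX$ is the same at all optima. By A.2, every optimum is therefore $UBV^T$ with $B\succeq0$, where $U,V$ come from a compact SVD of $X^*$. Its midpoint with $X^*$ has rank $r^*$, so A.3 forces uniqueness.

Let $\Delta>0$ be the distance from $\lambda/\beta$ to the singular values of $\mathcal Rw^*$. By compactness,
$$\epsilon=\min\{\|\mathcal Tw-w\|:\ \Delta/2\le\|w-w^*\|\le\|w^*\|+\Delta\}>0.$$
The distances $\|w^{(k)}-w^*\|$ do not increase. By (4), they are below $\Delta/2$ once $k>\|w^*\|^2/\epsilon^2$, and from then on $X^{(k+1)}$ has rank $r^*$.

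The graph of $D_{\lambda/\beta}$ has an existential description of polynomial length, through the SVD. So $\|w^*\|^2/\epsilon^2$ is defined by a formula to which F.2 applies. ∎

### Proof of Theorem 7

**Part (a).** Scale so that $\|\mathcal A\|\le1$. Then B holds with $s=\min\{m,n\}$, $\theta=1$ and the computable value $\gamma=\det(\mathcal A^*\mathcal A)\ge2^{-\mathrm{poly}(N)}$.

Replace Phase 1 by the ellipsoid method. By strong convexity, it finds $X$ within $\delta_0/2$ of $X^*$ in polynomial time. Round $C+\mathcal EX$ within $\delta_0/2$ to obtain $Z_0$. Theorems 5 and 6 and Lemma 8 now give the first claim.

By (2) and F.2, every nonzero $|\sigma_i(Z^*)-\lambda|$ is at least some $\Delta=2^{-2^{\mathrm{poly}(N)}}$. Compute $\Delta$ by repeated squaring, and run Phase 2 until $\delta_l<\Delta/2$. This takes $\mathrm{poly}(N)$ operations. Then $r^*$ is the number of singular values of $Z_l$ above $\lambda+\Delta/2$.

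**Part (b).** Part (a) and F.1 reduce the computation of $r^*$ to PosSLP. For the converse, we may assume that $\nu\le1/2$ is rational. Replace the output $z$ of a given program by $2z-1$, which is nonzero and is positive exactly when $z$ is. Let the resulting program have $q$ instructions.

Append $q$ levels to the chain. The last chain node represents the constant $1$, and level $L+j$ has nodes representing $1$ and the first $j$ results. Each new node is a quadratic form in the previous level, of the type $u\cdot1$, $(u\pm v)\cdot1$ or $uv$.

Multiply these forms by a common rational $\mu=1/\mathrm{poly}(q)$ so that their absolute entries sum to at most $\alpha/2$. Reserve the other $\alpha/2$ for the chain. Evaluating the forms from the input $1$ gives values $\bar y_i$ with $|\bar y_i|\le1$. On level $L+j$, they equal $\mu^{2^j-1}$ times the integers represented.

Let $\tau\in(0,2^{-2^L}]$ now denote the value of $y$ at the end of the chain. Let $\epsilon_j$ be the maximum of $|y_i/\tau^{2^j}-\bar y_i|$ on level $L+j$. Then $\epsilon_0=0$. As long as $\epsilon_{j-1}\le1$, (11) and (12) give
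$$\epsilon_j\le3\epsilon_{j-1}+32\,(2\tau^{2^{j-1}})^6/\tau^{2^j}\le3\epsilon_{j-1}+2^{11}\tau.$$
Choose $L=\mathrm{poly}(q)$ so that $3^q\,2^{11}\,2^{-2^L}<\mu^{2^q}$. Then every $\epsilon_j$ is below $\mu^{2^q}$, while the output node has $|\bar y_o|\ge\mu^{2^q-1}$. So $y_o$ has the sign of the program's output.

Take $t(M)=M_{0o}$ in (13). The resulting instance is constructed in polynomial time and satisfies the stated conditions. Its optimum has rank two if the output is positive, and rank one otherwise. ∎
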